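\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}^{\kappa}}
\newcommand{\cS}{\mathcal{S}^{\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Well-posedness of McKean--Vlasov generalized multivalued BSDEs without compatibility conditions:\\ a necessary and sufficient criterion}
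\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study McKean--Vlasov backward stochastic variational inequalities with the two multivalued terms $\partial\varphi(Y)\,\dd t$ and $\partial\psi(Y)\,\dd A$. The known existence theorems need compatibility conditions that tie $\varphi$ and $\psi$ to each other and to the generators. We remove them. The equation has a unique c\`adl\`ag solution for all admissible data if and only if $(\varphi,\psi)$ satisfies one geometric condition. The condition always holds in dimension one, when $\varphi$ is an indicator function, or when one of the two functions is finite. The generator may be globally Lipschitz, or locally Lipschitz with constants of order $\sqrt{\log N}$. If the two domains have the same closure, and this closure contains the terminal value, the multivalued term is absolutely continuous.
\end{abstract}

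\section{Introduction}

Nonlinear backward stochastic differential equations (BSDEs) with Lipschitz generators were solved by Pardoux and Peng \cite{PP}. Gegout-Petit and Pardoux \cite{GP} kept the solution inside a convex set by reflection. Pardoux and R\u{a}\c{s}canu \cite{PR} replaced the normal cone by the subdifferential of a convex function $\varphi$, which gives a backward stochastic variational inequality (BSVI).

Neumann boundary conditions bring in a second clock, a continuous increasing process $A$; see Pardoux and Zhang \cite{PZ}. Maticiuc and R\u{a}\c{s}canu \cite{MR10} let a second subdifferential $\partial\psi$ act along this clock. They later treated Hilbert spaces and $L^p$ data \cite{MR15,MR21}.

Mean-field BSDEs were introduced by Buckdahn, Djehiche, Li and Peng \cite{BDLP}. Local Lipschitz constants of logarithmic growth go back to Bahlali \cite{B}; see also \cite{BEH} and, for the mean-field case, \cite{BM}. Liu and Chen \cite{LC} combined these directions. They consider the equation of \cite{MR10} with a generator $F$ that depends on the law of the solution and is globally Lipschitz (their Theorem 3) or locally Lipschitz (their Theorem 9). Qian \cite{Q} has since treated a different constraint, mean reflection, without exponential moments of $A$.

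The existence theorems of \cite{MR10,MR15,MR21,LC} all assume compatibility conditions. Let $\varphi_\varepsilon,\psi_\varepsilon$ be the Moreau--Yosida approximations and $G$ the coefficient of $\dd A$. In \cite{MR10}, and in Assumption V of \cite{LC}, the conditions are
\begin{equation}\label{comp}
\ip{\nabla\varphi_\varepsilon}{\nabla\psi_\varepsilon}\ge0,\qquad
\ip{\nabla\varphi_\varepsilon}{G}\le\ip{\nabla\psi_\varepsilon}{G}^+,\qquad
\ip{\nabla\psi_\varepsilon}{F}\le\ip{\nabla\varphi_\varepsilon}{F}^+,
\end{equation}
for all $\varepsilon>0$ and all arguments. In \cite{MR21} the last two right-hand sides are relaxed to products of norms. These conditions are restrictive. For $\varphi=0$ and $\psi(y)=|y|^2$ they force $\ip{y}{F}\le0$, which excludes every nonzero constant $F$.

This paper determines exactly what has to be assumed in place of \eqref{comp}. Theorem \ref{main} shows that the equation is well posed for all data if and only if $(\varphi,\psi)$ satisfies Assumption R below. This assumption does not involve $F$, $G$ or $A$, and the first inequality in \eqref{comp} alone implies it. To our knowledge the result is new even when $F$ does not depend on the law. We also drop the integrability of $\varphi(\xi)+\psi(\xi)$, and we need no moment of $A$ when $G$ is dissipative.

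Without \eqref{comp} the solution can jump (Remark \ref{rem}), so the multivalued term has to be a measure. We use the formulation of \cite[Definition 2.3]{MR21}, with left limits as in Klimsiak, Rozkosz and S\l omi\'nski \cite{KRS}. The idea of combining penalization with projections at finitely many stopping times is also taken from \cite{KRS}. Their theorem does not apply here, even to indicator functions, because our constraint set need not be c\`adl\`ag in time and may have empty interior. The classical bound on the variation by means of an interior point \cite{GP,Ce} is one ingredient of our main estimate, Proposition \ref{bv}. We work in $\R^k$ with a fixed horizon and square-integrable data. We do not treat the merely monotone generators of \cite{MR10,MR15,MR21}.

In section 2 we state the criterion and prove that it is sufficient. In section 3 we recover solutions of the classical form when $\varphi$ and $\psi$ have a common domain. In section 4 we prove that the criterion is necessary.

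\section{BSVIs without compatibility conditions}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space, with augmented natural filtration $(\mathcal F_t)$. Write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Fix $T>0$, a continuous adapted nondecreasing process $A$ with $A_0=0$, and an $\mathcal F_T$-measurable random variable $\xi$ in $\R^k$. We consider
\begin{equation}\label{bsvi}
\begin{cases}
\dd Y_t+F(t,Y_t,Z_t,\mathcal L(Y_t,Z_t))\,\dd t+G(t,Y_t)\,\dd A_t\in\partial\varphi(Y_t)\,\dd t+\partial\psi(Y_t)\,\dd A_t+Z_t\,\dd W_t,\\
Y_T=\xi .
\end{cases}
\end{equation}

\subsection{Assumptions and results}

Fix $\kappa\ge0$. For a random vector $X$ put $\|X\|_t^2=\E[e^{2\kappa A_t}|X|^2]$. Let $\cH$ be the space of progressively measurable processes with $\int_0^T\|X_t\|_t^2\,\dd t<\infty$. Let $\cS$ be the space of c\`adl\`ag adapted processes with $\E\sup_{t\le T}e^{2\kappa A_t}|X_t|^2<\infty$. We write $W_2$ for the Wasserstein distance on $\mathcal P_2(\R^k\times\R^{k\times d})$, and $|K|_t$ for the variation of $K$ on $[0,t]$.

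For a closed convex set $B$, let $\ri B$, $I_B$, $P_B$ and $d_B$ be its relative interior, convex indicator function, projection and distance function. Put $\nu_B(y)=(y-P_By)/d_B(y)$ for $y\notin B$, and $\nu_B=0$ on $B$. Then
\begin{equation}\label{nu}
\ip{\nu_B(y)}{y-x}\ge d_B(y)\qquad(x\in B,\ y\in\R^k).
\end{equation}

\begin{itemize}
\item \textbf{Assumption I.} $F(\cdot,y,z,\Pi)$ is progressively measurable. There are $L\ge0$ and a progressively measurable $\eta\ge0$ such that
\begin{enumerate}[label=(\roman*)]
\item $|F(t,y,z,\Pi)|\le\eta_t+L(|y|+|z|+W_2(\Pi,\delta_0))$;
\item for every $m\ge1$, whenever $W_2(\Pi,\delta_0)\le e^m$ and $W_2(\Pi',\delta_0)\le e^m$,
\begin{align*}
|F(t,y,z,\Pi)-F(t,y',z',\Pi')|\le{}&L\sqrt m\,\big(|y-y'|+|z-z'|+W_2(\Pi,\Pi')\big)\\
&+Le^{-m}\big(\eta_t+|y|+|y'|+|z|+|z'|\big).
\end{align*}
\end{enumerate}

\item \textbf{Assumption II.} $G(\cdot,y)$ is progressively measurable, and
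\[
|G(t,y)-G(t,y')|\le L|y-y'|,\qquad\ip{y-y'}{G(t,y)-G(t,y')}\le\kappa|y-y'|^2.
\]

\item \textbf{Assumption III.} $\eta\in\cH$ and
$\E\big[e^{2\kappa A_T}(1+|\xi|^2)\big]+\E\big(\int_0^Te^{\kappa A_s}|G(s,0)|\,\dd A_s\big)^2<\infty$.

\item \textbf{Assumption IV.} $\varphi,\psi:\R^k\to[0,\infty]$ are convex and lower semicontinuous, and $\varphi(0)=\psi(0)=0$.
\end{itemize}

Define
\[
D=\overline{\Dom\varphi},\qquad C=\overline{D\cap\Dom\psi},\qquad\text{so that }0\in C\subset D.
\]
The following condition replaces \eqref{comp}.

\begin{itemize}
\item \textbf{Assumption R.} For every $R>0$ there is $c_R\ge0$ such that, for every $y\in\Dom\varphi$ with $|y|\le R$, some $x\in C$ satisfies
\begin{equation}\label{R}
|x-y|\le c_R\,d_C(y)\qquad\text{and}\qquad\varphi(x)\le\varphi(y)+c_R\,d_C(y).
\end{equation}
\end{itemize}
This is a form of bounded linear regularity, in the sense of Bauschke and Borwein \cite{BB}, for the epigraph of $\varphi$ and the cylinder $C\times\R$.

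Let $S=\{t\in(0,T]:A_s<A_t\text{ for all }s<t\}$. This set is predictable and carries the measure $\dd A$. Put $\Gamma_t=C$ for $t\in S$, and $\Gamma_t=D$ otherwise. For a c\`adl\`ag function $v:[0,T]\to\R^k$ let
\[
\Phi(v)=\int_0^T\varphi(v_s)\,\dd s+\int_0^T\psi(v_s)\,\dd A_s .
\]
For c\`adl\`ag paths $Y,K$ with $|K|_T<\infty$, we write $\dd K\in\partial\Phi(Y)$ if $\Phi(Y)<\infty$ and
\[
\int_{(0,T]}\ip{v_{s-}-Y_{s-}}{\dd K_s}\le\Phi(v)-\Phi(Y)\qquad\text{for every c\`adl\`ag }v.
\]

\begin{definition}\label{def}
A triple $(Y,Z,K)$ is a solution of \eqref{bsvi} if:
\begin{enumerate}[label=(\alph*)]
\item $Y\in\cS$, $Z\in\cH$, and $K$ is c\`adl\`ag and adapted, with $K_0=0$ and $|K|_T<\infty$ a.s.;
\item $\dd K\in\partial\Phi(Y)$ a.s.;
\item a.s., for all $t\in[0,T]$,
\[
Y_t+K_T-K_t=\xi+\int_t^TF(s,Y_s,Z_s,\mathcal L(Y_s,Z_s))\,\dd s+\int_t^TG(s,Y_s)\,\dd A_s-\int_t^TZ_s\,\dd W_s .
\]
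\end{enumerate}
\end{definition}

In \cite{MR10,LC} one has $\dd K=U\,\dd t+V\,\dd A$ with $U\in\partial\varphi(Y)$ and $V\in\partial\psi(Y)$. This implies (b), so the solutions considered there are solutions in our sense.

\begin{proposition}\label{basic}
Let Assumptions II--IV hold.
\begin{enumerate}[label=(\alph*)]
\item If $\Phi(v)<\infty$, then $v_t\in D$ for $t<T$ and $v_{t-}\in\Gamma_t$ for $0<t\le T$.
\item If $\dd K\in\partial\Phi(Y)$, then for all $0\le a<b\le T$ and all c\`adl\`ag $v$,
\begin{equation}\label{loc}
\int_{(a,b]}\ip{v_{s-}-Y_{s-}}{\dd K_s}\le\int_a^b\big(\varphi(v_s)-\varphi(Y_s)\big)\dd s+\int_a^b\big(\psi(v_s)-\psi(Y_s)\big)\dd A_s .
\end{equation}
If also $\dd K'\in\partial\Phi(Y')$, then the measure $\ip{Y_{s-}-Y'_{s-}}{\dd K_s-\dd K'_s}$ is nonnegative.
\item Under Assumption R, $\ri C\subset\Dom\varphi\cap\Dom\psi$, and every solution satisfies $Y_{t-}=P_{\Gamma_t}Y_t$ for $0<t\le T$.
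\item Let $(Y,Z,K)$ and $(Y',Z',K')$ be solutions with the same $\xi$ and $G$, and with $F$ replaced by processes $f,f'\in\cH$. Then for $\lambda\ge0$ and $t\le T$,
\begin{equation}\label{stab}
\begin{aligned}
e^{\lambda t}\|Y_t-Y'_t\|_t^2&+\int_t^Te^{\lambda s}\big(\lambda\|Y_s-Y'_s\|_s^2+\|Z_s-Z'_s\|_s^2\big)\dd s\\
&\le2\int_t^Te^{\lambda s}\|Y_s-Y'_s\|_s\,\|f_s-f'_s\|_s\,\dd s .
\end{aligned}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $v_t\in\Dom\varphi$ for a.e.\ $t$. Hence $v_t\in D$ for $t<T$, and $v_{t-}\in D$ for $t>0$. It follows that $v_t\in C$ for $\dd A$-a.e.\ $t$. Every left neighbourhood of a point of $S$ has positive $\dd A$-measure, so $v_{t-}\in C$ on $S$.

(b) Use the test function equal to $v$ on $[a,b)$ and to $Y$ elsewhere. For the second claim, test each pair with the other and add the inequalities.

(c) Approximate a point of $C$ by points $y_j\in\Dom\varphi$. The points $x_j$ given by \eqref{R} lie in $C\cap\Dom\varphi$ and have the same limit. So the convex sets $C\cap\Dom\varphi$ and $D\cap\Dom\psi$ both have closure $C$, and therefore both contain $\ri C$.

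In \eqref{loc} take $b=t$ and $v\equiv x\in\ri\Gamma_t$, and let $a\uparrow t$. The right side tends to $0$; when $t\notin S$, note that $A$ is constant on $[a,t]$ for $a$ near $t$. Since $\Delta K_t=\Delta Y_t$, we get $\ip{x-Y_{t-}}{Y_t-Y_{t-}}\le0$. Together with $Y_{t-}\in\Gamma_t$, this characterizes the projection.

(d) Apply It\^o's formula to $e^{\lambda t+2\kappa A_t}|Y_t-Y'_t|^2$. The squared jumps and, by (b), the term in $\dd K-\dd K'$ have the favourable sign. The weight absorbs the term in $G$. The stochastic integral is a martingale by the Burkholder--Davis--Gundy (BDG) inequality. Take expectations.
\end{proof}

Our main result is the following.

\begin{theorem}\label{main}
Let $\varphi,\psi$ satisfy Assumption IV. The following statements are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item Assumption R holds.
\item For all $\kappa,A,F,G,\xi$ satisfying Assumptions I--III, BSVI \eqref{bsvi} has a unique solution.
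\end{enumerate}
\end{theorem}

\begin{proposition}\label{cases}
Under Assumption IV, each of the following implies Assumption R.
\begin{enumerate}[label=(\alph*)]
\item $\ri D\cap\Dom\psi\ne\emptyset$. This holds if $\varphi$ or $\psi$ is finite, or if the two domains have the same closure.
\item $\Dom\varphi$ is closed and $\varphi$ is Lipschitz on its bounded subsets. This holds if $\varphi$ is an indicator function.
\item $\ip{\nabla\varphi_\varepsilon(y)}{\nabla\psi_\varepsilon(y)}\ge0$ for all $y$ and $\varepsilon>0$. This always holds if $k=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $y\in\Dom\varphi$, $|y|\le R$ and $\ell=d_C(y)$. We may assume $\ell>0$.

(a) This is the standard interior point argument. Take $u\in\ri D\cap\Dom\psi$, and $r,b>0$ such that $\varphi(u+e)\le b$ for $e\in\spn D$, $|e|\le r$. Put $w=u+r(P_Cy-y)/\ell$ and
\[
x=\frac{ry+\ell w}{r+\ell}=\frac{rP_Cy+\ell u}{r+\ell}\in C.
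\]
Then $\varphi(x)\le\varphi(y)+b\ell/r$ and $|x-y|\le(|u|+r+R)\ell/r$.

(b) Take $x=P_Cy$.

(c) The argument follows the invariance criteria of \cite[Chapter IV]{Br}. Let $P$ be the projection on $\overline{\Dom\psi}$. For $a>0$, the function $\varphi_\varepsilon$ does not increase along solutions of $\dot x=-a\nabla\psi_\varepsilon(x)$. Also $\varphi(x)\le\liminf\varphi_\varepsilon(x_\varepsilon)$ whenever $x_\varepsilon\to x$ as $\varepsilon\to0$.

First take $a=\varepsilon$ and start at $y$. The maps $\varepsilon\nabla\psi_\varepsilon$ are $1$-Lipschitz and tend to $I-P$, so the solutions tend to $Py+e^{-s}(y-Py)$. Letting $s\to\infty$ gives $\varphi(Py)\le\varphi(y)$.

Next take $a=1$ and start at $Py$. The solutions tend to the gradient flow $x(s)$ of $\psi$, which lies in $\Dom\psi$ for $s>0$ \cite[Theorems 3.1 and 3.2]{Br}. Since $\varphi(x(s))\le\varphi(Py)<\infty$, we have $x(s)\in C$, and hence $Py\in C$. As $C\subset\overline{\Dom\psi}$, we have $|Py-y|=\ell$, and $x=Py$ satisfies \eqref{R} with $c_R=1$.

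If $k=1$, both derivatives are nondecreasing and vanish at $0$, so their product is nonnegative.
\end{proof}

\begin{remark}\label{rem}
(i) \emph{Jumps cannot be avoided.} Let $k=1$, $T=2$, $A_t=t\wedge1$, $\varphi=0$, $\psi=I_{\{0\}}$, $F=1$, $G=0$ and $\xi=0$. The unique solution has $Y_t=(2-t)\mathbf 1_{\{t\ge1\}}$. So there is no solution in the sense of \cite{MR10,LC}.

(ii) \emph{Assumption R can fail.} Let $\varphi(y)=(\sqrt{y_1}-\sqrt{y_2})^2$ on $\R_+^2$ and $\varphi=\infty$ elsewhere, and let $\psi=I_{\R\times\{0\}}$. At $y=(1,\varepsilon)$, \eqref{R} would give $2\sqrt\varepsilon\le(2c_R+1)\varepsilon$, which is false for small $\varepsilon$. If $\varphi$ and $\psi$ are exchanged, Proposition \ref{cases}(b) applies.

(iii) \emph{Assumption I covers both classes of generators in \cite{LC}.} This is clear for Lipschitz generators. In \cite[Theorem 9]{LC}, $F$ is $r_N$-Lipschitz on the ball of radius $N$, and $|F|\le L(|y|^\alpha+|z|^\alpha+W_2(\Pi,\delta_0))+\eta^0_t$ with $0\le\alpha<1$. The proof there uses a fourth moment of $\eta^0$ and the bound $r_N^2\le\frac{5(1-\alpha)}{96T}\log N$. Here any bound $r_N^2=O(\log N)$ is enough. Indeed, put $N=\lceil e^{2m/(1-\alpha)}\rceil$ and $x=|y|+|y'|+|z|+|z'|$. If $x\le N$, use the Lipschitz bound. If $x>N$, use the growth bound together with $x^\alpha\le e^{-m}x$, $e^m\le e^{-m}x$ and $\eta^0\le e^m+e^{-m}(\eta^0)^2$. This gives Assumption I with a larger $L$ and with $\eta$ a multiple of $1+(\eta^0)^2$.

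(iv) \emph{The moment of $A$.} If $\kappa$ is the Lipschitz constant of $G$, Assumption III of \cite{LC} implies ours, except for $\E e^{2\kappa A_T}<\infty$. A condition of this kind is needed in the mean-field case, also in \cite{LC}. Take $k=1$, $\varphi=\psi=0$, $G=0$, $F=|\int y\,\Pi(\dd y,\dd z)|$ and $\xi=e^{-\kappa A_T}$. Then $Y_t\ge(T-t)\E\xi$, so $Y\in\cS$ forces $\E e^{2\kappa A_t}<\infty$ for $t<T$. For dissipative $G$ one takes $\kappa=0$, and the condition is void.
\end{remark}

\subsection{Existence and uniqueness}

We now prove that (A) implies (B), so Assumptions I--IV and R are in force. We begin with the case where $F$ is a given process $f\in\cH$ and $\xi\in D$ a.s.

Let $\chi=\psi+I_D$, so that $\overline{\Dom\chi}=C$. For $n\ge1$ put
\[
J_n=(I+n^{-1}\partial\varphi)^{-1},\quad\hat J_n=(I+n^{-1}\partial\chi)^{-1},\quad p_n=n(I-J_n),\quad q_n=n(I-\hat J_n).
\]
We recall some facts from \cite[Chapter II]{Br}. The maps $J_n$ and $I-J_n$ are $1$-Lipschitz and vanish at $0$. We have $J_n\to P_D$ uniformly on bounded sets. Finally $p_n(y)\in\partial\varphi(J_ny)$, and hence
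\begin{equation}\label{yos}
\ip{p_n(y)}{x-y}\le\varphi(x)-\varphi(J_ny)\qquad(x,y\in\R^k).
\end{equation}
The same statements hold for $\hat J_n$, $q_n$, $\chi$ and $C$.

A \emph{grid} $\cT$ is a finite family of stopping times with values in $S\cup\{\infty\}$. We identify it with the random set of its values. Let $A^n=A\wedge n$. Given a grid, the approximating equation is
\begin{equation}\label{app}
Y^n_t+K^n_T-K^n_t=\xi+\int_t^Tf_s\,\dd s+\int_t^TG(s,Y^n_s)\,\dd A^n_s-\int_t^TZ^n_s\,\dd W_s,
\end{equation}
where $K^n=K^{n,1}+K^{n,2}+K^{n,3}$ and
\[
K^{n,1}_t=\int_0^tp_n(Y^n_s)\,\dd s,\qquad K^{n,2}_t=\int_0^tq_n(Y^n_s)\,\dd A^n_s,\qquad K^{n,3}_t=\sum_{s\in\cT,\ s\le t}(Y^n_s-P_CY^n_s).
\]
Thus $Y^n_{s-}=P_CY^n_s$ on the grid. Between consecutive grid points, \eqref{app} is a BSDE with Lipschitz coefficients and the bounded clock $t+A^n_t$. The usual contraction argument, with weight $e^{\lambda(t+A^n_t)}$, solves it. Backward induction over the grid points gives a solution of \eqref{app} with $\E\sup_t|Y^n_t|^2+\E\int_0^T|Z^n_t|^2\dd t<\infty$.

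We need two lemmas. The first is the subdifferential inequality of \cite{PR}, extended to distance functions.

\begin{lemma}\label{ito}
Let $X$ be a c\`adl\`ag semimartingale with finitely many jumps, and let $X^c=X-\sum\Delta X$. Let $h$ be convex and $C^1$, with $h'=\nabla h$, or let $h=d_B$ and $h'=\nu_B$. Then a.s., for all $s\le t$,
\[
h(X_t)-h(X_s)\ge\int_s^t\ip{h'(X_r)}{\dd X^c_r}+\sum_{s<r\le t}\big(h(X_r)-h(X_{r-})\big).
\]
\end{lemma}

\begin{proof}
In the $C^1$ case, sum $h(x')-h(x)\ge\ip{\nabla h(x)}{x'-x}$ over those cells of a partition that contain no jump, and let the mesh tend to $0$. The finitely many other cells produce the sum of jumps. For $d_B$, apply this to the convex $C^1$ function $(d_B^2+\varepsilon)^{1/2}$. Its gradient is bounded by $1$ and tends pointwise to $\nu_B$, so dominated convergence for stochastic integrals applies.
\end{proof}

The second lemma selects the grid. For a grid $\cT$ put $\sigma_t=\min\{s\in\cT:s>t\}$, with $\min\emptyset=\infty$.

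\begin{lemma}\label{grid}
Let $\beta\ge0$ be continuous, adapted and nondecreasing on $[0,T]$, and let $\beta_\infty\ge\beta_T$ be integrable. For every $\varepsilon>0$ there is a grid for which the c\`adl\`ag version of $X_t=\E_t[\beta_{\sigma_t}]-\beta_t$ satisfies $\PP(\sup_{t\in S}X_{t-}>\varepsilon)<\varepsilon$.
\end{lemma}

\begin{proof}
We use the following facts \cite[Chapters IV and VI]{DM}. Let $B$ be a nondecreasing right-continuous process, not necessarily adapted, with $0\le B\le\beta_\infty$. Then the submartingale $\E_t[B_t]$ has a c\`adl\`ag version $N$. For every stopping time $\tau$ with values in $(0,T]$,
\[
N_\tau=\E[B_\tau|\mathcal F_\tau],\qquad N_{\tau-}=\E[B_{\tau-}|\mathcal F_\tau].
\]
The second identity uses that, in the Brownian filtration, $\tau$ is predictable and $\mathcal F_{\tau-}=\mathcal F_\tau$. By the section theorem, a relation between optional processes that holds at every stopping time holds a.s.\ for all $t$. In particular $N_{t-}\le N_t$.

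Let $\rho_t=\inf\{s\in(t,T]:A_s>A_t\}$, with $\inf\emptyset=\infty$. This process is nondecreasing and right-continuous. We have $\rho_{t-}=t$ for $t\in S$, and $\rho_{t-}=\rho_t$ for $t\notin S$. Let $N$ correspond to $B_t=\beta_{\rho_t}$. Then $N_{t-}=\beta_t$ on $S$, and $N$ jumps only on $S$.

List in one sequence the times $\inf\{t\le T:A_t\ge a\}$, for rational $a>0$, and stopping times that exhaust the jumps of $N$. All of them take values in $S\cup\{\infty\}$. Let $\cT_j$ consist of the first $j$ terms, and let $\sigma^j$ be the associated process. Then $\sigma^j_t\downarrow\rho_t$ for every $t$. If $N^j$ corresponds to $B_t=\beta_{\sigma^j_t}$, it follows that a.s.\ $N^j_t\downarrow N_t$ for all $t$.

The left limits converge as well. If $N$ is continuous at $t$, then
\[
N_{t-}\le N^j_{t-}\le N^j_t\to N_t=N_{t-}.
\]
If $N$ jumps at $t$, then $t\in\cT_j$ for large $j$. On $\cT_j$ we have $\sigma^j_{t-}=t$, so $N^j_{t-}=\beta_t=N_{t-}$.

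The functions $\max(N^j_t-N_t,\,N^j_{t-}-N_{t-})$ are upper semicontinuous on $[0,T]$ and decrease to $0$. By Dini's theorem they converge uniformly. Hence $\sup_{t\in S}(N^j_{t-}-\beta_t)\to0$ a.s., and we take $\cT_j$ with $j$ large.
\end{proof}

\subsubsection{A priori estimates}

Put
\[
\Xi=e^{\kappa A_T}|\xi|+\int_0^Te^{\kappa A_s}\big(|f_s|\,\dd s+|G(s,0)|\,\dd A_s\big),\qquad M_t=\E_t[\Xi],\qquad M^*=\sup_{t\le T}M_t .
\]
Then $M$ is continuous and $M^*\in L^2$. For $R>M_0$ define
\[
H_t=\int_0^t|f_s|\,\dd s+\int_0^t\big(|G(s,0)|+LM_s\big)\dd A_s,\qquad\theta_R=\inf\{t:M_t+A_t+H_t\ge R\}\wedge T.
\]
Almost surely, $\theta_R=T$ for all large $R$.

\begin{proposition}\label{near}
\begin{enumerate}[label=(\alph*)]
\item For every grid, $e^{\kappa A_t}|Y^n_t|\le M_t$ on $[0,T]$.
\item One can choose a grid $\cT_n$ for each $n$ so that
\[
\varepsilon_n:=\sup_{t\le T}|Y^n_t-J_nY^n_t|+\sup_{t\in S}|Y^n_{t-}-\hat J_nY^n_{t-}|\longrightarrow0\quad\text{in probability}.
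\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Apply Lemma \ref{ito} with $B=\{0\}$. We have $\ip{y}{p_n(y)}\ge0$, $\ip{y}{q_n(y)}\ge0$, $|P_Cy|\le|y|$ and $\ip{\nu_B(y)}{G(s,y)}\le\kappa|y|+|G(s,0)|$. Hence
\[
e^{\kappa A^n_t}|Y^n_t|+\int_0^te^{\kappa A^n_s}\big(|f_s|\,\dd s+|G(s,0)|\,\dd A^n_s\big)
\]
is a submartingale. Since $A^n_s-A^n_t\le A_s-A_t$ for $s\ge t$, the claim follows. In particular $|f_s|\,\dd s+|G(s,Y^n_s)|\,\dd A^n_s\le\dd H_s$.

(b) First apply Lemma \ref{ito} with $B=D$. The points $J_ny$, $\hat J_ny$ and $P_Cy$ lie in $D$. So \eqref{nu} gives $\ip{\nu_D}{p_n}\ge nd_D$ and $\ip{\nu_D}{q_n}\ge0$, and the jumps of $d_D(Y^n)$ are nonnegative. Therefore $e^{-nt}d_D(Y^n_t)+\int_0^te^{-ns}\dd H_s$, stopped at $\theta_R$, is a submartingale. As $\xi\in D$, on $\{t\le\theta_R\}$ we get
\[
d_D(Y^n_t)\le\E_t\big[M^*\mathbf 1_{\{\theta_R<T\}}+h_n\big],\qquad h_n=\sup_{t\le\theta_R}\int_t^{\theta_R}e^{-n(s-t)}\,\dd H_s .
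\]
Here $h_n\le R$, and $h_n\to0$ because $H$ is continuous. Use Doob's maximal inequality, let $n\to\infty$, and then let $R\to\infty$. This shows that $\sup_td_D(Y^n_t)\to0$ in probability, whatever the grids.

Next fix $n$ and put
\[
\beta_t=\int_0^t(|f_s|+nM_s)\,\dd s+\int_0^t\big(|G(s,0)|+LM_s\big)\dd A^n_s,\qquad\beta_\infty=\beta_T+|\xi| .
\]
These variables are integrable and do not depend on the grid. Apply Lemma \ref{ito} with $B=C$ between $t$ and the next grid point. We have $\ip{\nu_C}{q_n}\ge0$ and $|p_n(Y^n)|\le nM$. Moreover $Y^n_{\sigma_t-}\in C$ if $\sigma_t\le T$, and $d_C(\xi)\le|\xi|$. Hence
\[
d_C(Y^n_t)\le\E_t[\beta_{\sigma_t}]-\beta_t .
\]
Both sides are c\`adl\`ag, so the inequality holds for all $t$ and passes to left limits. Choose $\cT_n$ by Lemma \ref{grid} with $\varepsilon=1/n$. Then $\sup_{t\in S}d_C(Y^n_{t-})\to0$ in probability.

Finally, for $|y|\le M^*$,
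\[
|y-J_ny|\le d_D(y)+\sup\{|x-J_nx|:x\in D,\ |x|\le M^*\},
\]
and the supremum tends to $0$. The same holds for $\hat J_n$ and $C$.
\end{proof}

From now on we use the grids $\cT_n$. Put $\mathcal V^n=|K^{n,1}|+|K^{n,2}|+|K^{n,3}|$. The next estimate takes the place of the $L^2$ bound on the penalization terms that \eqref{comp} provides in \cite{MR10,LC}.

\begin{proposition}\label{bv}
For every $R>M_0$, $\ \sup_n\E(\mathcal V^n_{\theta_R})^2<\infty$.
\end{proposition}

\begin{proof}
Write $\theta=\theta_R$. Constants $c$ may depend on $R$, but not on $n$. On $[0,\theta]$ each of $|Y^n|$, $A$ and $H$ is at most $R$. It\^o's formula for $|Y^n|^2$ and the inequality $\ip{Y^n_{s-}}{\dd K^n_s}\ge0$ give
\begin{equation}\label{Zb}
\E\int_0^\theta|Z^n_s|^2\,\dd s\le3R^2 .
\end{equation}

Step 1) \emph{Pointwise inequalities.} Let $|y|\le R$, $p=p_n(y)$ and $q=q_n(y)$. Let $\pi$ be the orthogonal projection on $\spn C$, and fix $u\in\ri C$. By Proposition \ref{basic}(c), there are $r,b>0$ such that $\varphi(u+e)\le b$ and $\chi(u+e)\le b$ for $e\in\spn C$, $|e|\le r$. Taking $x=u+e$ in \eqref{yos} and optimizing over $e$ gives
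\begin{equation}\label{tan}
\ip{p}{y-u}\ge r|\pi p|-b,\qquad\ip{q}{y-u}\ge r|\pi q|-b .
\end{equation}
Since $\hat J_ny\in C$, \eqref{nu} gives
\begin{equation}\label{nor}
\ip{\nu_C(y)}{q}\ge nd_C(y)\ge n|y-\pi y|=|q-\pi q| .
\end{equation}
We claim that
\begin{equation}\label{key}
\ip{\nu_C(y)}{p}\ge-\lambda,\qquad\text{where }\lambda=(c_R+1)(1+|\pi p|).
\end{equation}
This is clear if $y\in C$ or $|p|\le\lambda$. Otherwise put $y'=J_ny=y-p/n$ and $\ell=d_C(y)+|p|/n$. Then $y'\in\Dom\varphi$, $|y'|\le R$ and $d_C(y')\le\ell$. Let $x\in C$ be the point that \eqref{R} associates with $y'$. As $p\in\partial\varphi(y')$,
\[
\ip{p}{y'-x}\ge\varphi(y')-\varphi(x)\ge-c_R\ell,\qquad|x-P_Cy|\le(c_R+1)\ell .
\]
Since $x-P_Cy\in\spn C$ and $|p|>\lambda$, we obtain
\[
\ip{p}{y-P_Cy}=\frac{|p|^2}n+\ip{p}{y'-x}+\ip{\pi p}{x-P_Cy}\ge\frac{|p|^2}n-\lambda\ell\ge-\lambda\,d_C(y).
\]
This proves \eqref{key}.

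Step 2) \emph{The terms $K^{n,2}$ and $K^{n,3}$.} Put $\gamma=(c_R+1)/r$ and
\[
\Lambda(y)=d_C(y)+\tfrac\gamma2|y-u|^2,\qquad\Lambda'(y)=\nu_C(y)+\gamma(y-u).
\]
By \eqref{tan}--\eqref{key} and $|P_Cy-u|\le|y-u|$,
\[
\ip{\Lambda'(y)}{p}\ge-c,\qquad\ip{\Lambda'(y)}{q}\ge|q|-c,\qquad\Lambda(y)-\Lambda(P_Cy)\ge|y-P_Cy| .
\]
The functions $\Lambda$ and $\Lambda'$ are bounded on the ball of radius $R$. Lemma \ref{ito}, applied to the two summands of $\Lambda$, now gives
\[
|K^{n,2}|_\theta+|K^{n,3}|_\theta\le c-\int_0^\theta\ip{\Lambda'(Y^n_s)}{Z^n_s\,\dd W_s}.
\]
By \eqref{Zb}, the right side is bounded in $L^2$.

Step 3) \emph{The term $K^{n,1}$.} Fix $w\in\ri D$. Choose $r_1>0$ such that $\varphi$ is bounded on the ball in $\spn D$ with centre $w$ and radius $r_1$. Put
\[
\Lambda_1(y)=d_D(y)+\frac{|y-w|^2}{2r_1},\qquad\Lambda_1'(y)=\nu_D(y)+\frac{y-w}{r_1}.
\]
The proofs of \eqref{tan} and \eqref{nor}, with $(\varphi,D)$ in place of $(\chi,C)$, give $\ip{\Lambda_1'(y)}{p}\ge|p|-c$. On the ball of radius $R$, $\Lambda_1$ is Lipschitz and $\Lambda_1'$ is bounded. So Lemma \ref{ito} gives
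\[
|K^{n,1}|_\theta\le c\big(1+|K^{n,2}|_\theta+|K^{n,3}|_\theta\big)-\int_0^\theta\ip{\Lambda_1'(Y^n_s)}{Z^n_s\,\dd W_s}.
\]
Step 2 and \eqref{Zb} complete the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}: (A) implies (B)}

Step 1) \emph{Convergence.} Let $\theta=\theta_R$ and $n,l\ge R$, so that $A^n=A^l=A$ on $[0,\theta]$. Put $\varepsilon_{n,l}=(\varepsilon_n\wedge R)+(\varepsilon_l\wedge R)$. We claim that on $(0,\theta]$
\begin{equation}\label{almost}
\ip{Y^n_{s-}-Y^l_{s-}}{\dd K^n_s-\dd K^l_s}\ge-\varepsilon_{n,l}\,(\dd\mathcal V^n_s+\dd\mathcal V^l_s).
\end{equation}
For the first parts of $K^n$ and $K^l$, use $\ip{J_nY^n-J_lY^l}{p_n(Y^n)-p_l(Y^l)}\ge0$ and $|Y^n-J_nY^n|\le\varepsilon_n\wedge R$. The second parts are treated in the same way, because $\dd A$ has no atoms and is carried by $S$. For the third parts, let $s\in\cT_n$ with $s\le\theta$. Then $s\in S$, and $\Delta K^n_s$ is an outer normal to $C$ at $Y^n_{s-}$. Hence
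\[
\ip{Y^n_{s-}-Y^l_{s-}}{\Delta K^n_s}\ge-d_C(Y^l_{s-})\,|\Delta K^n_s|\ge-(\varepsilon_l\wedge R)\,|\Delta K^n_s| .
\]
The same holds with $n$ and $l$ exchanged, which proves \eqref{almost}.

Apply It\^o's formula to $e^{2\kappa A}|Y^n-Y^l|^2$ on $[t,\theta]$, and use \eqref{almost}, Assumption II and the BDG inequality. With a universal constant $c$,
\begin{align*}
\E\sup_{t\le\theta}e^{2\kappa A_t}|Y^n_t-Y^l_t|^2&+\E\int_0^\theta e^{2\kappa A_s}|Z^n_s-Z^l_s|^2\,\dd s\\
&\le c\,\E\big[(M^*)^2\mathbf 1_{\{\theta<T\}}\big]+c\,e^{2\kappa R}\,\E\big[\varepsilon_{n,l}(\mathcal V^n_\theta+\mathcal V^l_\theta)\big].
\end{align*}
The last term tends to $0$ as $n,l\to\infty$, by Propositions \ref{near} and \ref{bv}. The term before it tends to $0$ as $R\to\infty$, and so does $\PP(\theta_R<T)$.

Hence, in probability, $Y^n$ converges uniformly to a c\`adl\`ag adapted process $Y$, and $Z^n$ converges in $L^2(0,T)$ to a progressively measurable process $Z$. By \eqref{app}, $K^n$ converges uniformly in probability to a process $K$, and $(Y,Z,K)$ satisfies Definition \ref{def}(c) with $F=f$.

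\medskip
Step 2) \emph{Identification of the limit.} Pass to a subsequence along which, a.s., $Y^n$ and $K^n$ converge uniformly and $\varepsilon_n\to0$. By Proposition \ref{bv} and Fatou's lemma, $\liminf_n\mathcal V^n_T<\infty$ a.s. Fix such an $\omega$. Take a further subsequence, depending on $\omega$, along which $\mathcal V^n_T$ is bounded and $n\ge A_T$. In particular $|K|_T<\infty$.

Let $v$ be c\`adl\`ag with $\Phi(v)<\infty$. By Proposition \ref{basic}(a), $\chi(v_s)=\psi(v_s)$ for $s<T$, and $v_{s-}\in C$ on $\cT_n$. So \eqref{yos} and the definition of $K^{n,3}$ give
\[
\int_{(0,T]}\ip{v_{s-}-Y^n_{s-}}{\dd K^n_s}+\int_0^T\varphi(J_nY^n_s)\,\dd s+\int_0^T\psi(\hat J_nY^n_s)\,\dd A_s\le\Phi(v).
\]
The first integral converges to $\int_{(0,T]}\ip{v_{s-}-Y_{s-}}{\dd K_s}$. Indeed, the variations are bounded, $Y^n$ and $K^n$ converge uniformly, and $v_{s-}-Y_{s-}$ is a uniform limit of left-continuous step functions. Moreover $J_nY^n\to Y$ everywhere and $\hat J_nY^n\to Y$ $\dd A$-a.e. By lower semicontinuity and Fatou's lemma, the lower limit of the sum of the other two integrals is at least $\Phi(Y)$. The choice $v=0$ shows that $\Phi(Y)<\infty$. Thus $\dd K\in\partial\Phi(Y)$.

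We have $e^{\kappa A}|Y|\le M$, so $Y\in\cS$. By \eqref{loc} with $v=0$, $\ip{Y_{s-}}{\dd K_s}\ge0$. It\^o's formula for $e^{2\kappa A}|Y|^2$ and localization then give
\[
\int_0^T\|Z_s\|_s^2\,\dd s\le\E\big[(M^*)^2+2M^*\Xi\big]<\infty .
\]
So $(Y,Z,K)$ is a solution when $F=f$ and $\xi\in D$.

\medskip
Step 3) \emph{General terminal values.} Solve the equation with $\xi'=P_{\Gamma_T}\xi$, which lies in $D$ and satisfies $|\xi'|\le|\xi|$. By Proposition \ref{basic}(c), $Y_{T-}=\xi'$. Now replace $Y_T$ by $\xi$ and add $\xi-\xi'$ to $K_T$. The integral in the definition of $\partial\Phi$ changes by $\ip{v_{T-}-\xi'}{\xi-\xi'}$. This is nonpositive when $\Phi(v)<\infty$, because then $v_{T-}\in\Gamma_T$. We obtain a solution for every $f\in\cH$ and every admissible $\xi$.

\medskip
Step 4) \emph{General generators.} For $\Theta=(Y,Z)\in\cH$ put $F[\Theta]_s=F(s,\Theta_s,\mathcal L(\Theta_s))$. Recall that $\E e^{2\kappa A_T}<\infty$ and $W_2(\mathcal L(\Theta_s),\mathcal L(\Theta'_s))\le\|\Theta_s-\Theta'_s\|_s$. Hence there is $c_0>0$ such that, for all $m\ge1$,
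\begin{equation}\label{Fest}
\begin{aligned}
\|F[\Theta]_s\|_s&\le c_0\big(\|\eta_s\|_s+\|\Theta_s\|_s\big),\\
\|F[\Theta]_s-F[\Theta']_s\|_s&\le c_0\sqrt m\,\|\Theta_s-\Theta'_s\|_s+c_0e^{-m}a_s^2,
\end{aligned}
\end{equation}
where $a_s=1+\|\eta_s\|_s+\|\Theta_s\|_s+\|\Theta'_s\|_s$. For the second line, use Assumption I(ii) if $a_s\le e^m$. Otherwise use I(i) and $a_s\le e^{-m}a_s^2$.

Using Step 3, let $\Theta^0$ solve the equation with $f=0$, and let $\Theta^{i+1}=(Y^{i+1},Z^{i+1})$ solve it with $f=F[\Theta^i]$. Take $\lambda=1+4c_0^2$ and $\|X\|_*^2=\int_0^Te^{\lambda s}\|X_s\|_s^2\,\dd s$. By \eqref{stab} and \eqref{Fest},
\[
\|\Theta^{i+1}-\Theta^0\|_*\le\tfrac12\big(\|\eta\|_*+\|\Theta^i\|_*\big).
\]
So $(\Theta^i)$ is bounded in $\cH$. By \eqref{stab} again, the functions
\[
g_{i,j}(t)=\|Y^i_t-Y^j_t\|_t^2+\int_t^T\|Z^i_s-Z^j_s\|_s^2\,\dd s
\]
are uniformly bounded. Now \eqref{stab} with $\lambda=0$, \eqref{Fest} and Young's inequality give
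\[
g_{i+1,j+1}(t)\le2c_0^2m\int_t^Tg_{i+1,j+1}(s)\,\dd s+\frac12\int_t^Tg_{i,j}(s)\,\dd s+\frac12g_{i,j}(t)+ce^{-m},
\]
with $c$ independent of $i,j,m$. So $g=\limsup_{i,j\to\infty}g_{i,j}$ satisfies, for some $c_1>0$,
\begin{equation}\label{gron}
g(t)\le c_1m\int_t^Tg(s)\,\dd s+c_1e^{-m}\qquad(m\ge1).
\end{equation}
We conclude on successive short intervals, as in \cite{BEH}. If $g=0$ on $[t_0,T]$, Gronwall's lemma gives $g(t)\le c_1e^{-m+c_1m(t_0-t)}$ for $t\le t_0$. Letting $m\to\infty$ shows that $g(t)=0$ for $t\ge t_0-1/(2c_1)$. Since $g(T)=0$, we get $g\equiv0$.

Thus $\Theta^i$ converges in $\cH$ to some $\Theta$. By \eqref{Fest}, $\int_0^T\|F[\Theta^i]_s-F[\Theta]_s\|_s\,\dd s\to0$. Let $(Y,Z,K)$ solve the equation with $f=F[\Theta]$. By \eqref{stab}, $\|Y^{i+1}_t-Y_t\|_t$ is bounded in $i$ and $t$, and then $\Theta^{i+1}\to(Y,Z)$ in $\cH$. So $(Y,Z)=\Theta$, and $(Y,Z,K)$ solves \eqref{bsvi}.

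\medskip
Step 5) \emph{Uniqueness.} For two solutions, the same computation shows that the function
$\|Y_t-Y'_t\|_t^2+\int_t^T\|Z_s-Z'_s\|_s^2\,\dd s$ satisfies \eqref{gron}. So it vanishes, and the equation then gives $K=K'$. \qed

\section{BSVIs with a common domain}

When the two domains have the same closure, the solution has the form used in \cite{MR10,LC}. This covers every pair of finite functions satisfying Assumption IV. We obtain pathwise integrability of $U$ and $V$, and do not claim that they are square integrable.

\begin{theorem}\label{strong}
Let Assumptions I--IV hold. Suppose that $\overline{\Dom\psi}=D$ and $\xi\in D$ a.s. Then \eqref{bsvi} has a unique solution, $Y$ is continuous, and $\dd K=U\,\dd t+V\,\dd A$ with progressively measurable $U,V$. Almost surely,
\[
U_t\in\partial\varphi(Y_t)\ \ \dd t\text{-a.e.},\qquad V_t\in\partial\psi(Y_t)\ \ \dd A\text{-a.e.},\qquad\int_0^T|U_t|\,\dd t+\int_0^T|V_t|\,\dd A_t<\infty .
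\]
\end{theorem}

\begin{proof}
Existence and uniqueness follow from Theorem \ref{main} and Proposition \ref{cases}(a). Since $C=D$, Proposition \ref{basic}(a) and (c) show that $Y$ and $K$ are continuous.

Step 1) Put $Q_t=t+A_t$ and $\dd t=\alpha_t\,\dd Q_t$. Let $\dd K=\zeta\,\dd Q+\dd K^{\mathrm s}$ be the Lebesgue decomposition of $\dd K$. We choose $\alpha$ and $\zeta$ predictable. Let $\Psi_t=\alpha_t\varphi+(1-\alpha_t)\psi$, with $0\cdot\infty=0$. Use \eqref{loc} with constants $v$ from a countable dense subset of $\ri D=\ri\Dom\Psi_t$, and separate the absolutely continuous and singular parts. Writing $\mathcal N(y)$ for the normal cone of $D$ at $y$, we get
\[
\zeta_t\in\partial\Psi_t(Y_t)\ \ \dd Q\text{-a.e.},\qquad\mathbf n_t:=\frac{\dd K^{\mathrm s}}{\dd|K^{\mathrm s}|}(t)\in\mathcal N(Y_t)\ \ \dd|K^{\mathrm s}|\text{-a.e.}
\]

Step 2) We show that $K^{\mathrm s}=0$. Fix $e\in\R^k$ and let $h(y)=d_D(y+\varepsilon e)^2/(2\varepsilon)$. For $y\in D$,
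\[
0\le h(y)\le\varepsilon|e|^2/2,\qquad\nabla h(y)=e-P_{(D-y)/\varepsilon}\,e .
\]
As $\varepsilon\downarrow0$, the sets $(D-y)/\varepsilon$ increase to a dense subset of the tangent cone. By Moreau's decomposition, $\nabla h(y)\to P_{\mathcal N(y)}e$, and $|\nabla h(y)|\le|e|$. Lemma \ref{ito} therefore shows that the continuous semimartingale $\int_0^\cdot\ip{P_{\mathcal N(Y_s)}e}{\dd Y_s}$ is nonincreasing.

Its martingale part then vanishes, and its singular part is nonincreasing. So $\ip{P_{\mathcal N(Y_t)}e}{\mathbf n_t}\le0$ for $\dd|K^{\mathrm s}|$-a.e.\ $t$. This holds simultaneously for all rational $e$, and by continuity for all $e$. For $e=\mathbf n_t$ the left side equals $1$. Hence $K^{\mathrm s}=0$.

Step 3) Put $(U,V)=(\zeta,0)$ where $\alpha=1$, and $(U,V)=(0,\zeta)$ where $\alpha=0$. Suppose $0<\alpha<1$. The subdifferential of a sum of convex functions is the sum of their subdifferentials when the relative interiors of the domains meet \cite[Theorem 23.8]{Ro}. So $\zeta=p+q$ with $p\in\alpha\,\partial\varphi(Y)$ and $q\in(1-\alpha)\,\partial\psi(Y)$.

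Both subdifferentials are invariant under translations orthogonal to $\spn D$, so we may require $q\in\spn D$. The admissible $q$ form a closed convex set, whose graph in the variables $(\alpha,Y,\zeta)$ is closed on $\{0<\alpha<1\}$. We take its element of least norm, which is a Borel function of these variables.

With $u,r,b$ as in \eqref{tan}, we have $\ip{p}{Y-u}\ge-\alpha b$ and $\ip{q}{Y-u}\ge r|q|-(1-\alpha)b$. Adding gives $r|q|\le|\zeta|\,|Y-u|+b$. So $p$ and $q$ are $\dd Q$-integrable. Put $U=p/\alpha$ and $V=q/(1-\alpha)$.
\end{proof}

\section{BSVIs for which Assumption R fails}

It remains to prove that (B) implies (A) in Theorem \ref{main}. Throughout this section, Assumption IV holds and Assumption R fails. We start with a halving argument of Ekeland type.

\begin{lemma}\label{bad}
There is $R>0$ with the following property. For every $n\ge1$ there is $y_n\in\Dom\varphi$ such that $|y_n|\le2R$, $\ \ell_n:=d_C(y_n)\in(0,R/n^2]$, and
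\begin{equation}\label{far}
|y-y_n|\le n\ell_n\ \text{ and }\ \varphi(y)\le\varphi(y_n)+n\ell_n\quad\Longrightarrow\quad d_C(y)>\ell_n/2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $R$ for which no constant $c_R$ exists. Then there is $w_0\in\Dom\varphi$, with $|w_0|\le R$, such that no $x\in C$ satisfies
\begin{equation}\label{none}
|x-w_0|\le2n^2d_C(w_0),\qquad\varphi(x)\le\varphi(w_0)+2n^2d_C(w_0).
\end{equation}
Testing $x=w_0$ and $x=0$ gives $0<2n^2d_C(w_0)<R$. As long as $w_i$ does not have property \eqref{far}, choose $w_{i+1}$ with
\[
|w_{i+1}-w_i|\le nd_C(w_i),\qquad\varphi(w_{i+1})\le\varphi(w_i)+nd_C(w_i),\qquad d_C(w_{i+1})\le\tfrac12d_C(w_i).
\]
Every $w_i$ satisfies the inequalities \eqref{none}, so $w_i\notin C$. If the procedure never stopped, $w_i$ would converge to a point of $C$. By lower semicontinuity this point would satisfy \eqref{none}, which is impossible. Let $y_n$ be the last $w_i$.
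\end{proof}

\begin{theorem}\label{nec}
There are a deterministic continuous nondecreasing $A$, a point $\xi\in\R^k$ and a Borel function $g$ with $\int_0^T|g|\,\dd A<\infty$, such that \eqref{bsvi} with $F=0$ and $G(t,y)=g(t)$ has no solution.
\end{theorem}

\begin{proof}
Step 1) \emph{Reduction to paths.} Suppose that data of this kind admit a solution. Take two independent copies $(W,Y,Z,K)$ and $(W',Y',Z',K')$. As $A$ is deterministic, Proposition \ref{basic}(b) applies to their paths. It\^o's formula for $|Y-Y'|^2$ gives $\E\int_0^T(|Z_s|^2+|Z'_s|^2)\,\dd s\le0$, so $Z=0$. It is therefore enough to find data for which no c\`adl\`ag functions $Y,K$ of finite variation satisfy
\begin{equation}\label{det}
\dd Y=\dd K-g\,\dd A,\qquad Y_T=\xi,\qquad\dd K\in\partial\Phi(Y).
\end{equation}
Let $C_0=\overline{\Dom\varphi\cap\Dom\psi}\subset C$. Step 2 treats the case $C_0\ne C$. Steps 3--5 treat the case $C_0=C$.

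\medskip
Step 2) \emph{The case $C_0\ne C$.} Take $g=0$ and $\xi\in\ri C\setminus C_0$. Let $B$ be a compact convex neighbourhood of $\xi$ in $C$, contained in $\ri C\setminus C_0$. Since $\ri C\subset\Dom\psi$, we have $\varphi=\infty$ on $B$. By lower semicontinuity, $\mu(\varepsilon)=\inf\{\varphi(y):d_B(y)\le\varepsilon\}$ tends to $\infty$ as $\varepsilon\to0$. So $\varpi(h)=\min\{\sqrt h,\,h\mu(\sqrt h)\}$ satisfies $\varpi(h)/h\to\infty$ as $h\to0$.

Choose $h_j>0$ with $\sum h_j\le T/2$ and $\sum\varpi(h_j)=\infty$. To do so, pick $s_i\le2^{-i}$ with $\varpi(s_i)\ge2^is_i$, repeat each $s_i$ exactly $\lceil2^{-i}/s_i\rceil$ times, and discard finitely many terms. Lay out consecutive intervals of lengths $h_1,h_1,h_2,h_2,\dots$ so that they accumulate at $T$. Let $A$ vanish before them. Let $A$ be constant on the first interval $[a_j,b_j]$ of the $j$-th pair, and let it grow by $2^{-j}$ as a Cantor function on the second. The support $\Sigma$ of $\dd A$ is a compact Lebesgue null set that contains $T$.

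We construct a continuous $v$ with $v_T=\xi$ and $\Phi(v)<\infty$. Fix $w\in\ri D$. Let $m_i$ be the maximum of $\varphi(\xi+s(w-\xi))$ over $s\in[\frac1{i+1},1]$; it is finite because these points lie in $\ri D$. Choose $\varepsilon_i$ strictly decreasing to $0$ with
\[
m_i\,\mathrm{Leb}\{t:\dist(t,\Sigma)\le\varepsilon_i\}\le2^{-i}.
\]
Let $\vartheta:[0,\infty)\to[0,1]$ be continuous and nondecreasing with $\vartheta(\varepsilon_i)=1/i$. Put $v_t=\xi+\vartheta(\dist(t,\Sigma))(w-\xi)$. Then $v=\xi$ on $\Sigma$, and $\Phi(v)\le T\varphi(w)+1+\psi(\xi)A_T$.

Suppose that $(Y,K)$ satisfies \eqref{det}. Use this $v$ in \eqref{loc} with $b=T$, and let $a\uparrow T$. We get $|\xi-Y_{T-}|^2\le0$. Each $b_j$ is a limit from the right of points of $S$, so $Y_{b_j}\in C$ by Proposition \ref{basic}(a). Hence $Y_{b_j}\in B$ for large $j$. For such $j$, either the variation of $Y$ on $[a_j,b_j]$ is at least $\sqrt{h_j}$, or $d_B(Y)\le\sqrt{h_j}$ on that interval. In both cases
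\[
|Y|_{b_j}-|Y|_{a_j}+\int_{a_j}^{b_j}\varphi(Y_s)\,\dd s\ge\varpi(h_j).
\]
Summing over $j$ contradicts $|Y|_T+\Phi(Y)<\infty$.

\medskip
Step 3) \emph{Two moves.} From now on $C_0=C$. We build a path in reversed time.

Let $h$ be $\varphi$ or $\varphi+\psi$, let $g\in\spn\Dom h$, and let $x_0\in\overline{\Dom h}$. By \cite[Theorem 3.2]{Br}, there is a continuous path $x$ in $\overline{\Dom h}$, locally Lipschitz on $(0,\infty)$, with $x(0)=x_0$ and $p:=g-\dot x\in\partial h(x)$ a.e. Note that $p\in\spn\Dom h$. Choose $u,r,b$ such that $h\le b$ on the ball in $\spn\Dom h$ with centre $u$ and radius $r>0$. Then
\[
r|p|+h(x)\le b+\ip{p}{x-u}=b+\ip{g}{x-u}-\tfrac12\tfrac{\dd}{\dd s}|x-u|^2 .
\]
So $p$ and $h(x)$ are integrable on bounded intervals. We use two kinds of moves, each of some duration $\tau>0$.
\begin{itemize}
\item A \emph{free run} from $x_0\in D$ follows this path with $h=\varphi$ and $g=0$.
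\item A \emph{transfer} from $y\in D$ first jumps to $x_0=P_Cy$. It then follows this path with $h=\varphi+\psi$ and a constant $g$. It ends in $C$, and its \emph{cost} is $\tau|g|$.
\end{itemize}

Given a target $x^*\in C$ and $\varepsilon>0$, there is a transfer from $y$ that ends within $\varepsilon$ of $x^*$, lasts at most $\varepsilon$, and costs at most $|x^*-P_Cy|+\varepsilon$. Indeed, choose $a_0,a_1\in\Dom h$ within $\varepsilon/3$ of $P_Cy$ and $x^*$ respectively. Put $g=(a_1-a_0)/\tau$ and $v(s)=a_0+sg$. On $(0,\tau)$,
\[
\tfrac12\tfrac{\dd}{\dd s}|x-v|^2=\ip{p}{v-x}\le\max\{h(a_0),h(a_1)\},
\]
so it suffices to take $\tau$ small.

\medskip
Step 4) \emph{A short, cheap block with large jumps.} Let $n\ge3$ and $n^2\ge R$. Take $y_n$ and $\ell=\ell_n\le1$ from Lemma \ref{bad}. We describe a cycle that starts from any $x\in C$ with $|x-y_n|\le n\ell$.

By \eqref{far}, $\varphi(x)>\varphi(y_n)+n\ell$. Make a free run from $x$, up to the first time $\tau$ at which $\varphi(x(\tau))\le\varphi(y_n)+n\ell$. Before that time,
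\[
\tfrac{\dd}{\dd s}|x(s)-y_n|^2\le2\big(\varphi(y_n)-\varphi(x(s))\big)\le-2n\ell .
\]
So $\tau<\infty$. By lower semicontinuity, $\tau$ is attained and positive. The end point $y$ satisfies $|y-y_n|^2\le|x-y_n|^2-2n\ell\tau$. Hence $d_C(y)>\ell/2$, by \eqref{far}.

Put $x'=P_Cy$. Since $\ip{y-x'}{x'-P_Cy_n}\ge0$, we have $\ip{y-x'}{x'-y_n}\ge-\ell\,d_C(y)$. Therefore
\[
|x'-y_n|^2\le|y-y_n|^2+2\ell\,d_C(y)-d_C(y)^2\le|y-y_n|^2+\ell^2 .
\]
In particular $\ell\le|x'-y_n|\le(n+\frac1{2n})\ell$. Take the target $x^*=(1-n^{-2})x'+n^{-2}P_Cy_n\in C$. Then $|x^*-x'|\le n^{-2}|y-y_n|\le\ell/n$ and $|x^*-y_n|\le|x'-y_n|$. Moreover
\[
|x^*-y_n|\le\Big(n+\frac1{2n}-\frac1n+\frac1{n^2}\Big)\ell<n\ell .
\]
By Step 3, there is a transfer from $y$, of duration at most $\ell/n$ and cost at most $2\ell/n$, whose end point $x^+\in C$ satisfies
\begin{equation}\label{cyc}
|x^+-y_n|\le n\ell,\qquad|x^+-y_n|^2\le|x-y_n|^2-2n\ell\tau+2\ell^2 .
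\end{equation}
This completes the cycle. It contains a jump larger than $\ell/2$, and it can be repeated from $x^+$.

\emph{Block $n$} consists of $N=\lceil1/\ell\rceil$ cycles, started from a point of $C$ within $2\ell$ of $y_n$. Note that $1\le N\ell\le2$. Summing \eqref{cyc} shows that the free runs last at most $(N+2)\ell/n\le4/n$ in total. So the block lasts at most $6/n$, costs at most $4/n$, and has jumps of total size at least $1/2$. It ends in $C$, within $R/n$ of $y_n$.

\medskip
Step 5) \emph{Concatenation.} As $(y_n)$ is bounded, we can choose $n_1<n_2<\cdots$, admissible in Step 4, with
\[
\sum_j\frac{6+R}{n_j}<T,\qquad\sum_j|y_{n_{j+1}}-y_{n_j}|<\infty .
\]
Start from $\xi=0$. For $j=1,2,\dots$, make a transfer with target $P_Cy_{n_j}$ and $\varepsilon=\ell_{n_j}$, and then run block $n_j$. The transfer between blocks $n_j$ and $n_{j+1}$ costs at most $|y_{n_{j+1}}-y_{n_j}|+3R/n_j$. So the total cost is finite, and the total duration is $T-t^*$ for some $t^*>0$.

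Place the moves one after another, backwards from $T$, and set $\bar Y_T=0$. If a move occupies $[t_1,t_0)$, put $\bar Y_t=x(t_0-t)$ there, and let $g(t)$ be its constant. Let $\dd A=\dd t$ during transfers and $\dd A=0$ elsewhere, and let $g=0$ on $[0,t^*]$. Then $\int_0^T|g|\,\dd A$ is the total cost, which is finite.

On $(t^*,T]$ define $\dd\bar K=\dd\bar Y+g\,\dd A$. Inside a free run, $\dd\bar K/\dd t\in\partial\varphi(\bar Y)$. Inside a transfer, $\dd\bar K/\dd t\in\partial(\varphi+\psi)(\bar Y)$. Jumps occur only at the right end points $t_0$ of transfers. There $t_0\in S$, and $\Delta\bar K_{t_0}$ is an outer normal to $C$ at $\bar Y_{t_0-}$. By Proposition \ref{basic}(a), $(\bar Y,\bar K)$ therefore satisfies \eqref{loc} whenever $a>t^*$ and $\Phi(v)<\infty$.

Suppose that $(Y,K)$ satisfies \eqref{det}. Testing each pair with the other gives, for $t>t^*$,
\[
|Y_t-\bar Y_t|^2\le-2\int_{(t,T]}\ip{Y_{s-}-\bar Y_{s-}}{\dd K_s-\dd\bar K_s}\le0 .
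\]
So $Y=\bar Y$ on $(t^*,T]$. Each of the infinitely many blocks then contributes at least $1/2$ to $|K|_T$. This contradicts $|K|_T<\infty$.
\end{proof}

The data in Theorem \ref{nec} satisfy Assumptions I--III, so the proof of Theorem \ref{main} is complete.

\end{document}
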